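# The Worst-Case Dual Error of the Inexact Multiplier Method for Convex Programs with $m$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inexact multiplier method, the augmented Lagrangian is minimized in cycle $k$ to within a tolerance $\alpha_k$ in value. For convex programs with $m$ inequality constraints and a Kuhn–Tucker vector, this paper determines, up to absolute constant factors, the worst possible error in the dual value after any number of cycles. The tolerances are arbitrary, and the penalty factors need only be nondecreasing. When past cycles are grouped by dyadic time scales, the tolerances enter through the sum of the $m$ largest weighted group totals. If one assumes only that the dual optimal value is finite, the upper limit of the dual error is at most $(2m+4)\limsup\alpha_k$. Tolerances which merely tend to zero therefore yield a maximizing dual sequence. Linear programs with a fixed penalty factor show that $2m+4$ cannot be replaced by any number below $(13m-1)/12$.

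## 1. Introduction

The multiplier method originated with Hestenes (Ref. 1) and Powell (Ref. 2), and Rockafellar (Ref. 3) adapted it to the convex program

$$\text{minimize } f_0(x) \text{ over } x\in X \text{ subject to } f_i(x)\le 0,\qquad i=1,\dots,m. \tag{1}$$

Write $f=(f_1,\dots,f_m)$, and let the subscript $+$ denote the positive part, taken componentwise. The augmented Lagrangian with *penalty factor* $r>0$ and its dual function are

$$L_r(x,y)=f_0(x)+\frac{|(y+2rf(x))_+|^2-|y|^2}{4r},\qquad g_r(y)=\inf_{x\in X}L_r(x,y). \tag{2}$$

One cycle of the method finds a point $x^k\in X$ with

$$L_r(x^k,y^k)\le g_r(y^k)+\alpha_k \tag{3}$$

and passes to the multiplier vector

$$y^{k+1}=(y^k+2rf(x^k))_+. \tag{4}$$

The number $g_r(y^k)$ is a lower bound for the optimal value, and the cycle computes it to within $\alpha_k$. We call its distance from the dual optimal value the *dual error*. The convergence theorem of Ref. 3 is proved by showing that $\{y^k\}$ is bounded and that the dual error tends to zero. Its hypotheses are the existence of a Kuhn–Tucker vector and the condition

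$$\sum_k\sqrt{\alpha_k}<\infty. \tag{5}$$

Conditions of this type were carried over to varying penalty factors in Ref. 4, and to possibly infeasible problems by Andrews, Carpentier, and Taylor (Ref. 5). Liu, Liu, and Ma (Ref. 6) and Xu (Ref. 7) have estimated the last iterate under summability assumptions on the errors. For a constant tolerance $\alpha$, an *average* of the multiplier vectors is known to have a dual error of order $1/k+\alpha$; see Devolder, Glineur, and Nesterov (Ref. 8) and Nedelcu, Necoara, and Tran-Dinh (Ref. 9). The number of constraints plays no part in these results.

The closest earlier work concerns the subgradient method for Lipschitz functions. Shamir and Zhang (Ref. 10) compared successive tail averages to show that the bound for the last iterate exceeds that for the average by at most a logarithmic factor. We borrow this device. The logarithm is necessary when the dimension may grow (Refs. 11–12). Answering a question of Koren and Segal (Ref. 13), Beretta, Cesari, Colomboni, and Paudice (Ref. 14) found the sharp dependence on the dimension for a constant stepsize. Their work already shows that finite dimension caps the logarithm. In (3)–(4), however, there is no Lipschitz constant, and the errors form an arbitrary sequence unrelated to the stepsizes.

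Our purpose is to find the worst dual error for every such sequence and every $m$. For fixed $r$, the answer is as follows. Looking back from cycle $N$, form the numbers

$$b_n=\sum_{2^n\le N-k<2^{n+1}}\frac{\alpha_k}{N-k},\qquad n=0,1,\dots. \tag{6}$$

If $y^0$ lies within distance $R$ of a Kuhn–Tucker vector, the worst dual error is, up to absolute constant factors, $R^2/(rN)$ plus *the sum of the $m$ largest $b_n$*. In effect, each constraint can store the errors of one time scale. Section 2 proves this for all nondecreasing penalty factors.

Section 3 treats the behavior as $k\to\infty$. For convergence of the dual values and for asymptotic feasibility, (5) can be weakened to $\alpha_k\to0$, provided only that the dual optimal value is finite. A fixed tolerance, on the other hand, can be amplified by a factor proportional to $m$, over and over, on a single linear program. With fixed $r$, the best factor is exactly $m$ for problems that split into one-constraint problems having Kuhn–Tucker vectors. Coupling makes it strictly larger for every $m\ge2$. We locate it between $(13m-1)/12$ and $2m+4$, but do not determine it exactly.

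The lower bounds choose the points $x^k$ unfavorably among those allowed by (3). No assertion is made about convergence of $\{y^k\}$ itself or of $\{f_0(x^k)\}$.

## 2. Worst-Case Theorem

Throughout, $X$ is a nonempty convex subset of a real vector space, the functions $f_0,\dots,f_m:X\to\mathbb R$ are convex, and $m\ge1$. The ordinary dual function of (1) is

$$g_0(y)=\inf_{x\in X}\{f_0(x)+y\cdot f(x)\}\ \text{ if } y\ge0,\qquad g_0(y)=-\infty\ \text{ otherwise}. \tag{7}$$

We always assume that $\nu=\sup g_0$ is finite. A *Kuhn–Tucker vector* is a vector $\bar y$ at which $g_0$ equals the optimal value of (1); in that event, $g_0(\bar y)=\nu$. The data of the method are a vector $y^0\in\mathbb R^m$, tolerances $\alpha_k\ge0$, and penalty factors $0<r_0\le r_1\le\cdots$.

**Algorithm.** For $k=0,1,\dots$, select any $x^k\in X$ satisfying (3) with $r=r_k$, and obtain $y^{k+1}$ from (4) with $r=r_k$.

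A sequence so produced is called a *run*. A cycle is *exact* if $x^k$ minimizes $L_{r_k}(\cdot,y^k)$. We write

$$G_k=g_{r_k}(y^k),\qquad \Delta_k=\nu-G_k. \tag{8}$$

Given $m$, the tolerances, the penalty factors, $R\ge0$, and $N\ge1$, let $W_N$ be the supremum of $\Delta_N$ over all runs on all problems (1) having a Kuhn–Tucker vector within distance $R$ of the starting vector.

To describe $W_N$, put

$$T_k=r_k+\cdots+r_N\quad(k\le N),\qquad \omega_k=\frac{r_k}{T_{k+1}}\le\frac1{N-k}\quad(k<N). \tag{9}$$

Thus $1+\omega_k=T_k/T_{k+1}$. Let $k_0=N$. As long as $k_n>0$, let $k_{n+1}$ be the largest index $k$ with $T_k\ge2T_{k_n}$, or $0$ if there is none. The *blocks* $J_n=\{k: k_{n+1}\le k<k_n\}$ partition $\{0,\dots,N-1\}$, and

$$T_{k_n}\le T_{k+1}<2T_{k_n}\qquad\text{for } k\in J_n. \tag{10}$$

Every block, except possibly the one containing $0$, satisfies $T_{k_{n+1}}\ge2T_{k_n}$. Define

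$$b_n=\sum_{k\in J_n}\omega_k\alpha_k,\qquad S_m=\text{the sum of the } m \text{ largest } b_n, \tag{11}$$

where the list of the $b_n$ is padded with zeros if necessary. For constant $r_k$, this agrees with (6).

**Theorem 2.1.** For all $m\ge1$, $N\ge1$, $R\ge0$, all tolerances, and all nondecreasing penalty factors,

$$\max\Big\{\frac{R^2}{8T_0},\ \frac{S_m}{4}\Big\}\ \le\ W_N\ \le\ \frac{R^2}{4T_0}+12\,S_m. \tag{12}$$

The lower bound holds already for linear programs ($X$ polyhedral, all $f_i$ linear) which satisfy the Slater condition and have a unique optimal solution and a unique Kuhn–Tucker vector.

Two special cases illustrate (12). Suppose first that $\alpha_k\equiv\alpha$. Since $\log(1+\omega)\le\omega\le\log_2(1+\omega)$ on $[0,1]$, the sum of all the $\omega_k$ lies between $\log(T_0/r_N)$ and $\log_2(T_0/r_N)$. The sum over one block is at most $2$, because $T_{k_{n+1}}<4T_{k_n}$. It is at least $\log2$ for all blocks but possibly one. Hence

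$$\alpha\min\{m\log2,\ \log(T_0/r_N)\}\le S_m\le\alpha\min\{2m,\ \log_2(T_0/r_N)\}. \tag{13}$$

A fixed penalty factor thus amplifies the tolerance by a factor of order $\min\{m,\log(N+1)\}$. The amplification is bounded independently of $m$ and $N$ if and only if $r_0+\cdots+r_N=O(r_N)$, which forces geometric growth of the penalty factors.

Next, fix $m$, $R$, and $r_k\equiv r$. Then

$$W_N=O(1/N)\quad\Longleftrightarrow\quad \sum_k\alpha_k<\infty\ \text{ and }\ \sup_k k\alpha_k<\infty. \tag{14}$$

Indeed, (6) gives $b_n\le\sup_{k>N/2}\alpha_k$ if $2^{n+1}\le N/2$, and $b_n\le(4/N)\sum_k\alpha_k$ otherwise. Conversely, $b_0=\alpha_{N-1}$. Moreover, the indices $k<N/2$ meet at most two blocks, so some $b_n$ is at least $(2N)^{-1}\sum_{k<N/2}\alpha_k$.

We shall use one result from duality theory (Ref. 15; see also Ref. 3, Eq. (23)). If $g_0\not\equiv-\infty$, then $g_r$ is finite and concave on $\mathbb R^m$, and

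$$g_r(y)=\max_z\{g_0(z)-|z-y|^2/(4r)\}. \tag{15}$$

The maximum is attained at a unique point $M_r(y)$. In particular, $g_0\le g_r\le\nu$.

The function $z\mapsto f_0(x^k)+z\cdot f(x^k)-|z-y^k|^2/(4r_k)$ attains its maximum over $z\ge0$ at $y^{k+1}$, with value $L_{r_k}(x^k,y^k)$. Its strong concavity and (3) give

$$g_0(z)\le G_k+\alpha_k+\frac{|z-y^k|^2-|z-y^{k+1}|^2}{4r_k}\qquad\text{for all } z\in\mathbb R^m. \tag{16}$$

The choice $z=M_{r_k}(y^k)$ yields the familiar estimate

$$|y^{k+1}-M_{r_k}(y^k)|^2\le4r_k\alpha_k. \tag{17}$$

Now fix a run, an integer $N\ge1$, and the point $p=M_{r_N}(y^N)$. By strong concavity in (15), inequality (16) remains true for $k=N$ when $\alpha_N$ is replaced by $0$ and $y^{N+1}$ by $p$. For $0\le j\le N$, introduce the tail averages

$$\Lambda_j=\frac1{T_j}\Big[\sum_{k=j}^{N-1}r_k(G_k+\alpha_k)+r_NG_N\Big] \tag{18}$$

and the quantities

$$e_j=\Lambda_j-G_j,\qquad u^j=y^j-p,\qquad q_j=|u^j|^2/(4T_j).$$

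Then $\Lambda_N=G_N$. From $T_j\Lambda_j=r_j(G_j+\alpha_j)+T_{j+1}\Lambda_{j+1}$, we get

$$\Lambda_j-\Lambda_{j+1}=\omega_j(\alpha_j-e_j)\qquad(j<N). \tag{19}$$

Multiply (16) by $r_k/T_j$ and sum over $k=j,\dots,N$, using the modified form for $k=N$. The result is that, for all $z$,

$$g_0(z)\le\Lambda_j+\frac{|z-y^j|^2-|z-p|^2}{4T_j}=\Lambda_j+q_j-\frac{u^j\cdot(z-p)}{2T_j}. \tag{20}$$

The right side is affine in $z$. Substituting it for $g_0$ in (15), with $r=r_i$ and $y=y^i$, we obtain

$$G_i\le\Lambda_j+\Big(1+\frac{r_i}{T_j}\Big)q_j-\frac{u^i\cdot u^j}{2T_j}. \tag{21}$$

For $i=j<N$, this says that

$$0\le q_j\le(1+\omega_j)e_j. \tag{22}$$

For $j<N$, set

$$U_j=\Lambda_j+(1+2\omega_j)e_j,$$

so that $G_j\le\Lambda_j\le U_j$. If $i\le j$, then $r_i\le r_j$, and therefore $(1+r_i/T_j)(1+\omega_j)\le1+2\omega_j$. It follows from (20)–(22) that

$$u^i\cdot u^j\le2T_j(U_j-G_i),\qquad (z-p)\cdot u^j\le2T_j(U_j-g_0(z))\qquad(i\le j<N). \tag{23}$$

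The number of constraints enters the upper bounds only through the next lemma.

**Lemma 2.1.** For no $z$ are there indices $N>j_0\ge j_1\ge\cdots\ge j_m\ge0$ such that

$$U_{j_s}<G_{j_{s+1}}\quad(s=0,\dots,m-1),\qquad U_{j_m}<g_0(z). \tag{24}$$

**Proof.** Since $G_j\le U_j$, (23) and (24) would make all inner products between two of the $m+2$ vectors $u^{j_0},\dots,u^{j_m},z-p$ negative. It is classical that this cannot happen in $\mathbb R^m$; we recall the reason. Take a nontrivial relation $\sum_s c_su^{j_s}=0$, and put

$$v=\sum_{c_s>0}c_su^{j_s}=\sum_{c_s<0}|c_s|u^{j_s}.$$

Multiplying the two expressions gives $|v|^2\le0$, so $v=0$. But at least one of the sums is nonempty, whence $v\cdot(z-p)<0$. ∎

**Proof of Theorem 2.1.** *Upper bound.* Fix $z$ with $g_0(z)>-\infty$, and let

$$\gamma=g_0(z)-|z-y^0|^2/(4T_0). \tag{25}$$

By (20), $\gamma\le\Lambda_0$. It suffices to prove $\gamma-\Lambda_N\le12S_m$, since $z$ can then be taken to be a Kuhn–Tucker vector within distance $R$ of $y^0$. We may assume $\Lambda_N<\gamma$.

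For a level $t\in(\Lambda_N,\gamma]$, let $n=n(t)$ be the least index with $\Lambda_{k_{n+1}}\ge t$. Then $n(t)$ is nondecreasing in $t$, and

$$\Lambda_{k_n}<t\le\Lambda_{k_{n+1}}. \tag{26}$$

Since $e_k\ge0$, (19) implies

$$\Lambda_i-\Lambda_j\le b_n\qquad\text{for } k_{n+1}\le i\le j\le k_n. \tag{27}$$

Hence the levels with $n(t)=n$ form an interval of length at most $b_n$.

Let $\beta$ be the $m$th largest of the $b_n$, so that $m\beta\le S_m$. Call a block *exceptional* if it contains $0$ or has $b_n>\beta$. There are at most $m$ exceptional blocks. Therefore the set $\Theta$ of levels for which $J_{n(t)}$ is not exceptional has measure

$$|\Theta|\ge\gamma-\Lambda_N-S_m. \tag{28}$$

Let $t\in\Theta$ and $n=n(t)$. By (19) and (26),

$$\sum_{k\in J_n}\frac{r_k}{T_k}(1+\omega_k)e_k=\sum_{k\in J_n}\omega_ke_k<b_n\le\beta.$$

In particular, $\beta>0$ whenever $\Theta$ is nonempty. Furthermore,

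$$\sum_{k\in J_n}\frac{r_k}{T_k}\ge\frac{T_{k_{n+1}}-T_{k_n}}{T_{k_{n+1}}}\ge\frac12.$$

Let $j=j(t)$ be the first index in $J_n$ minimizing $(1+\omega_j)e_j$. Then $j(t)$ is nonincreasing in $t$, and $(1+\omega_j)e_j<2\beta$. As $\omega_j\le1$, we have $e_j<2\beta$ and $(1+2\omega_j)e_j<3\beta$. Also, $|\Lambda_j-t|\le\beta$ by (26) and (27). Thus

$$t-3\beta<G_{j(t)}\le U_{j(t)}<t+4\beta. \tag{29}$$

Suppose that $|\Theta|>(7m+4)\beta$. The part of $\Theta$ below $\gamma-4\beta$ then has measure greater than $7m\beta$, so it meets some residue class modulo $7\beta$ in at least $m+1$ points $t_0<\cdots<t_m$. By (29), the indices $j(t_s)$ satisfy (24), contrary to Lemma 2.1. We conclude from (28) that

$$\gamma-\Lambda_N\le S_m+(7m+4)\beta\le12S_m.$$

*Lower bound.* Let $A$ be a finite subset of $\mathbb R^m$ containing a vector with all components positive. Denote by $(\mathrm P_A)$ the linear program

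$$\text{minimize } -(x_1+\cdots+x_m)\ \text{ over } X=\mathbb R^m_+-\operatorname{conv}A\ \text{ subject to } x_i\le0,\quad i=1,\dots,m. \tag{30}$$

It satisfies the Slater condition, its only optimal solution is $0$, and its optimal value is $0$. Write $y=(1,\dots,1)+\eta$. Then $g_0(y)=-h(\eta)$, where

$$h(\eta)=\max_{a\in A}a\cdot\eta\ \text{ if }\eta\ge0,\qquad h(\eta)=+\infty\ \text{ otherwise}. \tag{31}$$

The only Kuhn–Tucker vector therefore corresponds to $\eta=0$.

The $i$th term of $L_r(x,y)$ decreases in $x_i$ as long as $\eta_i+2rx_i<0$. Since $X+\mathbb R^m_+=X$, the minimization may be restricted to points with $\eta'=\eta+2rx\ge0$. For such points, (4) replaces $\eta$ by $\eta'$, and

$$L_r(x,y)=\eta\cdot x+r|x|^2=(|\eta'|^2-|\eta|^2)/(4r). \tag{32}$$

In particular, the minimum is attained.

For the present proof, take $A=\{a\}$ with $a>0$. Then

$$-g_r(y)=\sum_{i=1}^m\frac{\eta_i^2-(\eta_i-2ra_i)_+^2}{4r}. \tag{33}$$

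The $i$th term is at least $a_i\eta_i-ra_i^2$, and it vanishes if $\eta_i=0$. By (32) and (33), any numbers $\alpha_{ki}\ge0$ with $\sum_i\alpha_{ki}\le\alpha_k$ define a run through

$$\eta_i^{k+1}=\big[(\eta_i^k-2r_ka_i)_+^2+4r_k\alpha_{ki}\big]^{1/2}. \tag{34}$$

Start from $\eta^0=0$. Assign a separate coordinate $i$ to each block $J_n$ contributing a positive term to $S_m$, and let $\alpha_{ki}=\alpha_k$ for $k\in J_n$. Let all other $\alpha_{ki}$ be zero. Unassigned coordinates remain at $0$, and for them we take $a_i=1$.

Consider an assigned coordinate $i$, and put

$$B=\sum_{k\in J_n}r_k\alpha_k,\qquad s=\min J_n,\qquad T=T_{s+1}.$$

We have $\eta_i^{s+1}=2(r_s\alpha_s)^{1/2}$. For $c\ge0$, the function $t\mapsto(t_+^2+c)^{1/2}$ is nondecreasing and has Lipschitz constant $1$. Induction in (34) therefore gives

$$\eta_i^N\ge2\sqrt B-2a_i(T-r_N).$$

Choose $a_i=\sqrt B/(2T)$. By (33) and (10), this coordinate contributes to $\Delta_N$ at least

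$$2a_i\sqrt B-2a_i^2T=\frac B{2T}\ge\frac B{4T_{k_n}}\ge\frac{b_n}4.$$

Summation yields $W_N\ge S_m/4$.

Finally, if $R>0$, start from $\eta^0=(R,0,\dots,0)$, use exact cycles, and let $a_1=R/(4T_0)$. Then $\eta_1^N\ge R-2a_1(T_0-r_N)$, so that

$$\Delta_N\ge a_1R-2a_1^2T_0=R^2/(8T_0).$$

This establishes (12). ∎

## 3. Asymptotic Theorem

The programs just constructed depend on $N$. We now consider an unending run on one program, and obtain closer constants.

**Theorem 3.1.** (a) Suppose that $\nu$ is finite, the penalty factors are nondecreasing, and $\bar\alpha=\limsup\alpha_k$ is finite. Then every run satisfies

$$\limsup_{k\to\infty}\Delta_k\le(2m+4)\,\bar\alpha, \tag{35}$$

$$\limsup_{k\to\infty}|f(x^k)_+|\le(1+\pi/\sqrt6)\,(\bar\alpha/r_0)^{1/2}. \tag{36}$$

(b) Let $r>0$, $\alpha>0$, and $C<(13m-1)/12$. There is a linear program of the form (30) on which the algorithm with $r_k\equiv r$ and $\alpha_k\equiv\alpha$ has a periodic run satisfying $\max_k\Delta_k>C\alpha$.

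Part (a) requires neither a Kuhn–Tucker vector nor boundedness of $\{y^k\}$. When $\alpha_k\to0$, it gives $L_{r_k}(x^k,y^k)\to\nu$ and $\limsup f_i(x^k)\le0$ for $i=1,\dots,m$. The bound (36) is included for contrast: the factor $m$ does not appear in the constraint violation. For exact cycles, the estimate (41) behind it reduces to the proximal-point bound of Gu and Yang (Ref. 16).

The coefficient in (b) exceeds $m$ when $m\ge2$. The following proposition shows that this excess comes from interaction between constraints.

**Proposition 3.1.** Suppose that $r_k\equiv r$ and that (1) is a direct product of $m$ problems, each having one constraint and a Kuhn–Tucker vector. Then (35) holds with $m$ in place of $2m+4$, and no smaller factor is valid for this class.

**Proof of Theorem 3.1.** *Part (a).* Let $\alpha>\bar\alpha$. Discarding finitely many cycles, which can only increase $r_0$, we may assume that $\alpha_k\le\alpha$ for all $k$. Fix $N$ and $z$ with $g_0(z)>-\infty$, and use the notation (18)–(25). We claim that

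$$G_N\ge g_0(z)-\frac{|z-y^0|^2}{4T_0}-(2m+4)\alpha. \tag{37}$$

Suppose instead that $\gamma>\Lambda_N+(2m+4)\alpha$. For $t\in(\Lambda_N,\gamma]$, let $j=j(t)$ now denote the largest index with $\Lambda_j\ge t$. It is less than $N$ and nonincreasing in $t$. By (19),

$$0\le\Lambda_j-t<\omega_j(\alpha-e_j).$$

Hence $e_j<\alpha$, and

$$t-\alpha<G_j\le U_j<t+(1+2\omega_j)\alpha. \tag{38}$$

From (19) and (9), we also have $t-\Lambda_N\le\alpha[1+\log(N-j)]$. Consequently,

$$\omega_j\le\min\{1,\ \exp[1-(t-\Lambda_N)/\alpha]\}. \tag{39}$$

Take

$$t_0=\Lambda_N+\alpha/2,\qquad t_s=\Lambda_N+(2s+3-2^{-s})\alpha\quad(s=1,\dots,m+1).$$

The levels $t_0,\dots,t_m$ lie in $(\Lambda_N,\gamma]$; put $j_s=j(t_s)$ for these. We have $t_1-t_0=4\alpha$. For $1\le s\le m$, we have $t_{s+1}-t_s=(2+2^{-s-1})\alpha$, while (39) gives $2\omega_{j_s}\le2\exp(-2s-1)\le2^{-s-1}$. Thus (38) implies

$$U_{j_s}<t_{s+1}-\alpha\qquad(s=0,\dots,m).$$

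The right side is less than $G_{j_{s+1}}$ if $s<m$, and less than $\gamma\le g_0(z)$ if $s=m$. This contradicts Lemma 2.1 and proves (37). Since $T_0\ge(N+1)r_0$, we obtain (35) by letting $N\to\infty$ and then taking the supremum over $z$.

For (36), put $d_j=g_0(p)-\Lambda_j$. By (20) at $z=p$ and (22), $d_j\le(1+\omega_j)e_j$ for $j<N$. Hence (19) gives

$$d_{j+1}=d_j+\omega_j(\alpha_j-e_j)\le\frac{T_{j+1}}{T_j}\,d_j+\omega_j\alpha_j. \tag{40}$$

Divide by $T_{j+1}$ and sum. Since $d_N=|u^N|^2/(4r_N)$ and $d_0\le\nu-\gamma$, we find

$$\frac{|y^N-p|^2}{4r_N^2}\le\frac{\nu-\gamma}{T_0}+\sum_{j<N}\frac{\omega_j^2\alpha_j}{r_j}\le\frac{\nu-\gamma}{T_0}+\frac{\pi^2\alpha}{6r_0}. \tag{41}$$

For fixed $z$, the first term on the right tends to zero as $N\to\infty$. By (4) and (17),

$$|f(x^N)_+|\le\frac{|y^{N+1}-y^N|}{2r_N}\le\Big(\frac{\alpha}{r_0}\Big)^{1/2}+\frac{|y^N-p|}{2r_N},$$

and (36) follows.

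*Part (b).* We use the programs $(\mathrm P_A)$ in various dimensions $d$, with $X$ and $h$ as in (30) and (31). Define a *ramp* for $(\mathrm P_A)$ to be a polygonal path in $\mathbb R^d_+$, starting at $0$, each leg of which is traversed in rational time with a constant velocity $x\in X$ such that

$$h(\eta)+\eta\cdot x\le1\qquad\text{at every point $\eta$ of the leg}. \tag{42}$$

Its *height* is the value of $h$ at the endpoint. We shall exhibit two ramps, turn ramps into runs, and show that heights can be added.

Let $\sigma\in(0,1/10)$ be rational. For $d=1$ and $A=\{1\}$, the path from $0$ to $1-\sigma$ with velocity $\sigma$ is a ramp of height $1-\sigma$.

For $d=2$, let $A=\{a,a+c\}$, where

$$a=(1,2),\qquad c=\frac1{2\sigma^2}\Big(-\frac{15}{32},\ \frac{15}{64}-\sigma\Big).$$

Thus $h(\eta)=a\cdot\eta+(c\cdot\eta)_+$ on $\mathbb R^2_+$. Consider the following path.

| Leg | Velocity $x$ | Duration | Endpoint |
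|---|---|---|---|
| 1 | $(\sigma,0)$ | $(1-\sigma)/\sigma$ | $(1-\sigma,\ 0)$ |
| 2 | $(-1,2)$ | $1/8$ | $(7/8-\sigma,\ 1/4)$ |
| 3 | $(-1,2/3)$ | $3/16$ | $(11/16-\sigma,\ 3/8)$ |
| 4 | $(-1,2/7)$ | $7/32$ | $(15/32-\sigma,\ 7/16)$ |
| 5 | $(-1,2/15)$ | $15/64$ | $(15/64-\sigma,\ 15/32)$ |
| 6 | $(-1,-2)$ | $\sigma$ | $(15/64-2\sigma,\ 15/32-2\sigma)$ |

Every velocity satisfies $x\ge-a$ and so belongs to $X$. The function $c\cdot\eta$ is nonpositive on legs 1–5, and rises from $0$ to $1$ on leg 6. The left side of (42) equals $(1+\sigma)\eta_1$ on leg 1. On each of legs 2–5 it equals $(2+x_2)\eta_2$, which increases to exactly $1$. On leg 6 it equals $c\cdot\eta$. The path is therefore a ramp. Its height is $139/64-6\sigma$, which exceeds $13/6$ for small $\sigma$.

Now take any ramp, of height $\kappa$, and any $\alpha'\in(0,\alpha)$. For $\varepsilon>0$, replace $A$ by $\varepsilon A$ and enlarge the path by the factor $\alpha'/\varepsilon$. In $(\mathrm P_{\varepsilon A})$, a cycle using the point $\varepsilon x$ advances $\eta$ along the enlarged leg by the equivalent of time $2r\varepsilon^2/\alpha'$ on the original leg. There are arbitrarily small $\varepsilon$ for which all the durations are integer multiples of this time. By $g_r\ge g_0$, (32), and (42), each such cycle satisfies

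$$L_r(\varepsilon x,y)-g_r(y)\le\alpha'+r\varepsilon^2|x|^2.$$

For small $\varepsilon$ this is at most $\alpha$. We thus obtain a run from $\eta=0$ to a point where $h_\varepsilon=\alpha'\kappa$, with $h_\varepsilon$ denoting the function (31) for $\varepsilon A$.

This error decays slowly under exact cycles. On $\mathbb R^d_+$, the function $h_\varepsilon$ has Lipschitz constant $\varepsilon K$, where $K=\max_{a\in A}|a|$. By (17) and (15), an exact cycle $\eta\mapsto\eta'$ satisfies

$$h_\varepsilon(\eta')+|\eta'-\eta|^2/(4r)\le h_\varepsilon(\eta).$$

Hence $|\eta'-\eta|\le4r\varepsilon K$, and $h_\varepsilon$ falls by at most $4r\varepsilon^2K^2$. Formula (15) also gives $-g_r(y)\ge h_\varepsilon(\eta)-r\varepsilon^2K^2$ for $\eta\ge0$. After the ramp and $n$ further exact cycles, the dual error is therefore at least

$$\alpha'\kappa-(4n+1)r\varepsilon^2K^2. \tag{43}$$

Suppose that some program of the form (30) has a run from $\eta=0$ reaching the dual error $\Delta$ in $n$ cycles. Its direct product with $(\mathrm P_{\varepsilon A})$ is again of the form (30). Both the dual errors and the errors in (3) are additive over the factors. First traverse the ramp in the new factor, while exact cycles hold the old factor at $\eta=0$. Then perform the $n$ cycles of the old run, using exact cycles in the new factor. Only one factor is inexact at a time, so this is a run with tolerance $\alpha$. By (43), its final dual error can be made to exceed any prescribed number below $\Delta+\alpha\kappa$.

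Apply this construction successively to $\lfloor m/2\rfloor$ planar ramps and, if $m$ is odd, to one ramp on the line. Since

$$\frac{13}{6}\lfloor m/2\rfloor+(m-2\lfloor m/2\rfloor)\ge\frac{13m-1}{12}>C,$$

we get a program with $m$ constraints and a run from $\eta=0$ whose dual error exceeds $C\alpha$.

It remains to close the run. For this program, $h(\eta)\ge\rho|\eta|$ with some $\rho>0$. In an exact cycle, $\eta'$ minimizes $h(\cdot)+|\cdot-\eta|^2/(4r)$. Differentiation along the ray through $\eta'$ gives

$$(\eta-\eta')\cdot\eta'=2rh(\eta')\ge2r\rho|\eta'|.$$

Thus either $\eta'=0$ or $|\eta'|\le|\eta|-2r\rho$. Finitely many exact cycles restore $\eta=0$, and the whole run can be repeated periodically. ∎

**Proof of Proposition 3.1.** A run on a product induces, on each factor, a run with the same tolerances. For the upper bound, it is therefore enough to treat $m=1$. Let $z$ be a Kuhn–Tucker vector. By (16),

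$$\frac{|z-y^{k+1}|^2-|z-y^k|^2}{4r}\le\alpha_k-\Delta_k. \tag{44}$$

Summation shows that $\liminf\Delta_k\le\bar\alpha$. The bound will follow once we prove

$$\Delta_{k+1}\le\max\{\Delta_k,\alpha_k\}. \tag{45}$$

Assume $y^k\ge z$; the other case is symmetric. Since the concave function $g_0$ is maximal at $z$, the point $w=M_r(y^k)$ lies in $[z,y^k]$.

If $y^{k+1}\in[z,y^k]$, then $\Delta_{k+1}\le\Delta_k$ by concavity of $g_r$. If $y^{k+1}<z$, then (15) and (17) give

$$\Delta_{k+1}\le\frac{|z-y^{k+1}|^2}{4r}\le\frac{|w-y^{k+1}|^2}{4r}\le\alpha_k.$$

If $y^{k+1}>y^k$, the function $v\mapsto|v-y^{k+1}|^2-|v-y^k|^2$ is decreasing. Using (15), $w\ge z$, and (44), we get

$$\Delta_{k+1}\le\Delta_k+\frac{|w-y^{k+1}|^2-|w-y^k|^2}{4r}\le\alpha_k.$$

This proves (45). The construction in Theorem 3.1(b), applied to $m$ ramps on the line, shows that the factor $m$ cannot be lowered. ∎
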